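# WORST-CASE ORDER OF THE GAP BETWEEN THE DWO ORACLE AND THE MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of a regression function at a point from $n$ observations with Gaussian noise at given design points. Direct Weight Optimization (DWO) minimizes an upper bound on the mean-square error, and its adaptive version is measured against the minimum $U_n^*$ of that bound. We find the exact order of the largest factor by which $U_n^*$ can exceed the minimax risk. The Lipschitz constant and the noise level are fixed, and the design is only required to determine polynomials stably on the whole domain. For functions of one variable with Lipschitz derivative, the factor is $n^{1/3}$. If the derivative of order $p-1\ge1$ is Lipschitz, the factor is $n^\gamma$. In one variable, $\gamma=\frac13$ for even $p$ and $\gamma=\frac13-\frac{2}{3(p-1)(2p+1)}$ for odd $p$. In several variables, $\gamma=\frac{p-1}{2p-1}$. On explicit clustered designs, the DWO estimator incurs this loss under every choice of its parameter, data-driven or not.

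**Keywords:** Non-parametric regression, Direct weight optimization, Minimax risk, Lower bounds, Irregular design

## 1. INTRODUCTION

The value $f(x_0)$ of a smooth function is commonly estimated from observations $y_i=f(x_i)+e_i$ by a weighted sum $\sum w_iy_i$. The DWO method (Roll, 2003; Roll *et al.*, 2005), like the earlier method of Sacks and Ylvisaker (1978), bounds the bias by adding up the absolute values of the weighted Taylor remainders. It then minimizes the resulting bound on the Mean-Square Error (MSE). The minimum $U_n^*(L)$ depends on a Lipschitz constant $L$. A main attraction of the method is that the design need not be regular.

For functions of one variable with Lipschitz derivative, Juditsky *et al.* (2004) choose $L$ from the data by the method of Lepski (1990). They state an MSE bound of order $U_n^*(L)\ln n$ and describe the logarithmic loss as, in a certain sense, unavoidable. The general theory of such losses (Cai and Low, 2005) measures them against the minimax risk. To know how far the bound can be improved, one must therefore also compare $U_n^*(L)$ with that risk.

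The two quantities are known to differ, since the bias bound ignores cancellation between weights of opposite sign. For locally uniform designs the difference affects only the constant; see (Zhao, 1997) for the white noise model and (Armstrong and Kolesár, 2020) for regression. Gaïffas (2005) obtains rates for design densities that vary regularly at $x_0$. For general designs, Imbens and Wager (2019) observe that the Taylor bound can be substantially conservative, and they optimize the exact bias numerically. To our knowledge, the largest possible loss has not been determined.

We determine its order for every integer smoothness $p\ge2$ and every dimension, over globally non-degenerate designs. The loss is a power of $n$, and in one variable the exponent depends on the parity of $p$. In the setting of (Juditsky *et al.*, 2004) we give a design on which every DWO estimator, however tuned, has risk at least of order $n^{-1/3}$, while a local linear fit attains $n^{-2/3}$. No design in that setting defeats the best-tuned DWO estimator by a larger order.

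## 2. PROBLEM STATEMENT

Let $x_0$ be an interior point of $[-1/2,1/2]^d$. Move the origin to $x_0$ and call the shifted cube $D$. We estimate $f(0)$ from

$$y_i=f(x_i)+e_i,\qquad i=1,\dots,n, \tag{1}$$

where the $x_i\in D$ are given and the $e_i\sim N(0,\sigma^2)$ are independent. For an integer $p\ge2$, let $\mathcal F(L)$ consist of all $f\in C^{p-1}(D)$ with

$$\|f^{(p-1)}(u)-f^{(p-1)}(v)\|\le L|u-v|. \tag{2}$$

For $d\ge2$ the norm in (2) is the operator norm of a multilinear form. The maximum risk and the minimax risk are

$$\mathcal R_n(\hat f,L)=\sup_{f\in\mathcal F(L)}E_f(\hat f-f(0))^2,\qquad \mathcal R_n^*(L)=\inf_{\hat f}\mathcal R_n(\hat f,L),$$

the infimum being over all estimators.

Let $\mathcal P$ be the space of polynomials of degree less than $p$. Let $W$ be the set of $w\in\mathbb R^n$ such that

$$\sum_i w_iP(x_i)=P(0)\quad\text{for all }P\in\mathcal P. \tag{3}$$

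By Taylor's formula, the risk of $\sum w_iy_i$ with $w\in W$ is at most

$$U_n(w,L)=\Big(\frac{L}{p!}B(w)\Big)^2+\sigma^2\|w\|^2,\qquad B(w)=\sum_i|w_i||x_i|^p. \tag{4}$$

For $\ell\ge0$, let $w^*(\ell)$ be the unique minimizer of $U_n(\cdot,\ell)$ over $W$, and let $U_n^*(\ell)$ be the minimum. The DWO estimator with parameter $\ell$ is $\hat f^{\,\ell}=\sum w_i^*(\ell)y_i$. In particular, $\hat f^{\,0}$ is the global least squares estimator.

Call an estimator *DWO-based* if its value always lies between $\inf_\ell\hat f^{\,\ell}$ and $\sup_\ell\hat f^{\,\ell}$. This covers the oracle $\hat f^{\,L}$, the adaptive estimator of (Juditsky *et al.*, 2004), and any other rule for selecting or averaging DWO estimates.

Our non-degeneracy condition on the design is that, for a fixed $\kappa>0$,

$$\max_i|P(x_i)|\ge\kappa\max_{D}|P|\quad\text{for all }P\in\mathcal P. \tag{5}$$

It holds as soon as the design contains a fixed finite set that determines the polynomials of $\mathcal P$. The other points are then arbitrary. For $d=1$, $p=2$, it means that the range of the design is bounded away from zero.

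Throughout, $L,\sigma>0$ are fixed. The positive constants $c,C$ may change from line to line and depend only on $p,d,x_0,\kappa,L,\sigma$. Our problem is to find the largest order of $U_n^*(L)/\mathcal R_n^*(L)$ under (5).

## 3. LEAST FAVOURABLE DESIGNS

To describe the designs, dilate the argument by a fixed factor so that $D\supset[-p,p]^d$. This only multiplies $L$ and $\ell$ by a constant.

Observations are replicated at finitely many sites. The *remote* sites form the grid $Z=\{\pm1,\dots,\pm p\}^d$, which ensures (5) with some $\kappa=\kappa_0(p,d,x_0)$. The *near* sites tend to the origin. They depend on a small constant $\eta\in(0,1/2]$, fixed in Appendix B. Each design comes with a polynomial $P\in\mathcal P$ and a number $a=P(0)>0$.

**I. $d=1$, $p=2k$.** Put $h=n^{-1/(3p)}$ and $z_j=jh$. The near sites are the $k$ pairs

$$z_j,\quad z_j+\eta h^{k+1},\qquad j=1,\dots,k.$$

**II. $d=1$, $p=2k+1$.** Put $H=n^{-1/(4p+2)}$ and $h=H^{(4k+1)/(3k)}$, so that $H^2\le h=o(H)$. Let $z_j=jh$ for $1\le j<k$ and $z_k=H$. The near sites are the $k-1$ pairs

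$$z_j,\quad z_j+\eta h^{k+3}/H,\qquad 1\le j<k,$$

and the triple $H,\ H+\eta H^{k+2},\ H+2\eta H^{k+2}$.

In both cases $P(x)=\prod_{j=1}^k(z_j-x)$, and the observations are shared equally, up to rounding, among all sites. Write $\bar y(x)$ for the average at site $x$. Define $\tilde f$ as the value at $0$ of the polynomial in $\mathcal P$ that interpolates $\bar y$ at the $p$ near sites.

**III. $d\ge2$.** Put $h=n^{-1/(4p-2)}$, $a=\eta h^p$ and $P(x)=a-x^{(2)}$, where $x^{(2)}$ is the second coordinate. The near sites are

$$(jh,a),\quad 0\le j<p,\qquad\text{and}\qquad (jh,0),\quad 1\le j<p,$$

with any further coordinates equal to zero. Each site $(jh,0)$ receives $\lfloor\eta^2n/p\rfloor$ observations. The rest are shared equally among all other sites. Define

$$\tilde f=\bar y(0,a)+\sum_{j=1}^{p-1}(-1)^{j-1}\binom{p-1}{j}\big[\bar y(jh,0)-\bar y(jh,a)\big].$$

In each case $\tilde f$ uses neither $L$ nor $\sigma$. It takes differences between neighbouring sites, in which the Taylor remainders almost cancel. The criterion (4) does not see this cancellation.

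## 4. MAIN RESULTS

Define

$$\gamma=\begin{cases}\dfrac13, & d=1,\ p\text{ even},\\[2mm] \dfrac13-\dfrac{2}{3(p-1)(2p+1)}, & d=1,\ p\text{ odd},\\[2mm] \dfrac{p-1}{2p-1}, & d\ge2.\end{cases} \tag{6}$$

For $d=1$ and $p=2,3,4,5,6$, the values are $\frac13,\frac27,\frac13,\frac7{22},\frac13$.

**Theorem 1.** *Every design satisfying (5) obeys*

$$U_n^*(L)\le Cn^\gamma\,\mathcal R_n^*(L). \tag{7}$$

**Theorem 2.** *For the designs of Section 3 and all large $n$,*

$$\mathcal R_n(\tilde f,L)\le Ca^2n^{-\gamma}. \tag{8}$$

*Moreover, there is $f\in\mathcal F(L)$, depending on $n$, such that every DWO-based estimator $\hat f$ satisfies*

$$E_f(\hat f-f(0))^2\ge ca^2. \tag{9}$$

Since $U_n^*(L)$ bounds the risk of $\hat f^{\,L}$, the two theorems give, for each $\kappa\le\kappa_0$,

$$\sup_{\text{designs satisfying (5)}}\frac{U_n^*(L)}{\mathcal R_n^*(L)}\asymp n^\gamma .$$

The same holds with $U_n^*(L)$ replaced by the smallest maximum risk of a DWO-based estimator. For $d=1$, $p=2$, the orders in (8) and (9) are $n^{-2/3}$ and $n^{-1/3}$. For $d\ge2$ they are $n^{-1}$ and $n^{-p/(2p-1)}$.

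The designs of Section 3 change with $n$, but the exponent can also be reached by sampling from one distribution.

**Corollary 3.** *For any positive sequence $\varepsilon_n\to0$ there is a distribution on $D$ with the following property. If $x_1,x_2,\dots$ are drawn independently from it, then almost surely (5) holds with $\kappa=\kappa_0$ for all large $n$, and*

$$U_n^*(L)\ge\varepsilon_nn^\gamma\,\mathcal R_n^*(L)\quad\text{for infinitely many }n.$$

*Both sides are computed conditionally on the design.*

In the original case $d=1$, $p=2$, we can dispense with (5). The condition used in (Juditsky *et al.*, 2004) is

$$\min_ix_i<0<\max_ix_i. \tag{10}$$

**Theorem 4.** *Let $d=1$ and $p=2$.*

*(a) The supremum of $U_n^*(L)/\mathcal R_n^*(L)$ over designs satisfying (10) is of exact order $n^{1/2}$.*

*(b) Every design with at least two distinct points obeys*

$$\min_{\ell\in\{0,L\}}\mathcal R_n(\hat f^{\,\ell},L)\le Cn^{1/3}\,\mathcal R_n^*(L).$$

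Theorem 1 is proved in Appendix A, Theorem 2 and Corollary 3 in Appendix B, and Theorem 4 in Appendix C.

## 5. CONCLUSION

On irregular designs, the larger loss in the adaptive DWO bound can lie in the oracle rather than in the logarithm. For a Lipschitz derivative, the oracle can be outperformed by a factor of order $n^{1/3}$ in any dimension, and under (5) by no more. No rule for choosing the parameter recovers this factor. It can be recovered by replacing the bias bound in (4) with the exact maximum bias, since the minimax linear risk is within a factor $5/4$ of $\mathcal R_n^*(L)$ (Donoho, 1994).

These are worst-case statements, and the extremal designs are strongly clustered. We have not determined the sharp constants or the exponent for non-integer smoothness.

## APPENDIX A

We prove Theorem 1. The symbols $a,P,z_i,H$ are defined afresh here. Write $\|g\|_n^2=\sum_i g(x_i)^2$. Fix a smooth function $0\le\chi\le1$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Steps 1 and 2 are standard duality and two-point arguments; compare (Donoho, 1994).

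**1)** Let $a=\min_{w\in W}(B(w)+\|w\|)$. Then $U_n^*(L)\le Ca^2$, and $a\ge n^{-1/2}$ because $\sum w_i=1$.

By the Hahn–Banach theorem, there is a vector $v$ in the dual unit ball of the norm $B(\cdot)+\|\cdot\|$ with $v^Tw=a$ on $W$. Since $v^Tw$ is constant on $W$, we have $v_i=P(x_i)$ for some $P\in\mathcal P$, and $P(0)=a$ by (3). The dual ball is the sum of the box $\{|v_i|\le|x_i|^p\}$ and the Euclidean unit ball. Hence

$$\zeta_i=\big(|P(x_i)|-|x_i|^p\big)_+\quad\text{satisfy}\quad\|\zeta\|\le1. \tag{11}$$

By (5) and (11), the coefficients of $P$ are bounded by $C$. This is the only use of (5).

**2)** We have the implication

$$g\in\mathcal F(C),\quad\|g\|_n\le C\quad\Longrightarrow\quad\mathcal R_n^*(L)\ge c\,g(0)^2. \tag{12}$$

Indeed, choose a constant $t>0$ with $tg\in\mathcal F(L)$ and $t\|g\|_n\le\sigma$. Any test between $tg$ and $-tg$ has maximum error probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. So $\mathcal R_n^*(L)\ge\Phi(-1)t^2g(0)^2$.

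It suffices to construct such a $g$ with $g(0)\ge can^{-\gamma/2}$. We use the following consequence of scaling. If $G\in\mathcal P$ and the coefficients of $x\mapsto G(Hx)$ are bounded by $CH^p$, then $G(x)\chi(\lambda x/H)\in\mathcal F(C)$ for each fixed $\lambda>0$.

**3)** Let $d\ge2$ and $H=n^{-1/(4p-2)}$, so that $H^{p-1}=n^{-\gamma/2}$.

If $a\le H$, take $g=H^{p-1}P(x)\chi(x/H)$. Then $g\in\mathcal F(C)$ and $g(0)=aH^{p-1}$. By (11), $\|g\|_n\le H^{p-1}(\sqrt nH^p+1)\le2$.

If $a>H$, take $\rho=ca$ with $c$ so small that $P(x)-|x|^p\ge a/2$ for $|x|\le\rho$. Then $g=\rho^p\chi(x/\rho)\in\mathcal F(C)$ satisfies $|g(x_i)|\le C\zeta_i$ and $g(0)\ge caH^{p-1}$. This proves (7) for $d\ge2$.

**4)** Let $d=1$. We build $g$ by raising the multiplicities of the roots of $P$. List the complex roots, with repetition, as $0<|z_1|\le|z_2|\le\cdots$, and put

$$M(r)=a\prod_i\max(1,r/|z_i|).$$

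Jensen's formula gives $M(1)\le\max_{|z|=1}|P(z)|\le C$. Also, $M(r)/r^{p-1}$ is non-increasing. So there is a unique $r_*$ with $M(r_*)=r_*^p$, and $n^{-1/2}\le a\le r_*^p\le C$. Set

$$A=\ln(\sqrt n\,r_*^p)\ge0,\qquad b=ae^{-\gamma A}\ge can^{-\gamma/2}.$$

Let $m\le p-1$ be the number of roots with $|z_i|<r_*$. Put $r_i=|z_i|$ for $i\le m$, and $r_{m+1}=r_*$. The numbers $u_i=\ln(M(r_i)/r_i^p)$ are positive for $i\le m$, and $u_{m+1}=0$.

Define positive integers $q_1,q_2,\dots$ recursively, writing $Q_i=q_1+\dots+q_i$ and $Q_0=0$. At step $i$, put

$$\phi_i=\ln\Big(\sqrt n\,b\prod_{j<i}(r_i/r_j)^{q_j}\Big).$$

If $i\le m$, let $q$ be the least positive integer with $\phi_i\le qu_i$. If $i=m+1$, let $q=\infty$. When $Q_{i-1}+q<p$, set $q_i=q$ and continue. Otherwise set $\nu=i$ and $q_\nu=p-Q_{\nu-1}$, and stop. By construction $Q_\nu=p$, and

$$\phi_i\le q_iu_i\quad\text{for }i<\nu, \tag{13}$$

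$$\phi_i\ge(q_i-1)u_i\quad\text{for }i\le\min(\nu,m)\text{ with }q_i\ge2. \tag{14}$$

Put $H=r_\nu$ and $N(r)=b\prod_{i<\nu}\max(1,r/r_i)^{q_i}$. Then $\phi_i=\ln(\sqrt nN(r_i))$ for $i\le\nu$.

**5)** We claim that

$$N(H)\le H^p. \tag{15}$$

Let $\Delta_j=\ln(r_{j+1}/r_j)$ for $j<\nu$. Let $\Delta_\nu=u_\nu/(p-\nu)$ if $\nu\le m$, and $\Delta_\nu=0$ otherwise. On $[r_j,r_{j+1}]$ the function $M$ is proportional to $r^j$. Therefore

$$u_i=\sum_{j=i}^{\nu}(p-j)\Delta_j,\qquad\phi_i=\phi_1+\sum_{j<i}Q_j\Delta_j, \tag{16}$$

and

$$\ln\frac{N(H)}{H^p}=T-\gamma A,\qquad\text{where } T=\sum_{j\le\nu}(Q_j-j)\Delta_j.$$

If $\nu\le m$, then $r_*^p=M(r_*)\ge M(H)(r_*/H)^\nu$. This gives $\ln(r_*/H)\ge\Delta_\nu$, and hence $M(r_*)\ge M(H)e^{\nu\Delta_\nu}$. The last inequality is trivial if $\nu=m+1$. Since $\ln(\sqrt n\,a)=\phi_1+\gamma A$, we obtain

$$\phi_1+\sum_{j\le\nu}j\Delta_j\le(1-\gamma)A. \tag{17}$$

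Suppose that (15) fails. Then $T>\gamma A\ge0$, so some $q_i\ge2$. If $\nu=m+1$, we also have $\phi_\nu>A\ge0=u_\nu$. Thus the inequality in (14) holds for every $i\le\nu$ with $q_i\ge2$.

Multiply these inequalities by the weights $\pi_i$ of Lemma 5 below, add them, and substitute (16). The result is

$$\gamma\Big(\phi_1+\sum_{j\le\nu}Q_j\Delta_j\Big)\ge\sum_{j\le\nu}\Delta_j\sum_{i\le j}\pi_i\big[(p-j)(q_i-1)+Q_j\big]\ge T.$$

By (17), the left side is at most $\gamma((1-\gamma)A+T)$. Hence $T\le\gamma A$, a contradiction.

**6)** Define

$$G(x)=b\prod_{i<\nu}(1-x/z_i)^{q_i},\qquad g(x)=\chi(2^px/H)\operatorname{Re}G(x).$$

The degree of $G$ is less than $p$, and the coefficients of $G(Hx)$ have modulus at most $2^pN(H)$. By (15), $g\in\mathcal F(C)$. Also $g(0)=b$. It remains to bound $\|g\|_n$.

Fix $x$ with $r=|x|\le2^{-p}H$. For each root put

$$\theta_i=\frac{|1-x/z_i|}{\max(1,r/|z_i|)}\le2,$$

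and let $I=\{i:\ r/2<|z_i|<2r\}$. Then $\theta_i\ge1/2$ for $i\notin I$. All $i\in I$ satisfy $i<\nu$, because $2r\le H$. Put $\theta=\prod_{i\in I}\min(1,\theta_i)$ and $q=\min_{i\in I}q_i$, with $\theta=q=1$ if $I$ is empty. Then

$$|P(x)|\ge2^{1-p}M(r)\theta,\qquad|G(x)|\le2^pN(r)\theta^q.$$

The ratio $N/M$ is non-decreasing on $[0,H]$, and $N(H)\le H^p\le M(H)$. So $|G(x)|\le C|P(x)|$. If $|P(x)|\ge2r^p$, it follows that $|G(x)|\le C(|P(x)|-r^p)$.

If $|P(x)|<2r^p$, then $\theta<2^pr^p/M(r)$. Since $M(r)/r^p\ge H/r\ge2^p$, we get $\theta<1$, so $I$ is non-empty. Take $i\in I$ with $q_i=q$. The numbers $r$ and $r_i$ differ by a factor of at most $2$, so (13) gives

$$|G(x)|\le CN(r_i)\Big(\frac{r_i^p}{M(r_i)}\Big)^{q_i}=Cn^{-1/2}e^{\phi_i-q_iu_i}\le Cn^{-1/2}.$$

Thus $|g(x_j)|\le C(\zeta_j+n^{-1/2})$ at every design point, and $\|g\|_n\le C$. Now (12) proves the theorem. □

**Lemma 5.** *Let $\gamma$ be given by (6) with $d=1$. Let $q_1,\dots,q_\nu$ be positive integers, not all equal to $1$, with partial sums $Q_j$ and $Q_\nu=p$. Then there are weights $\pi_i\ge0$ with sum $\gamma$, vanishing wherever $q_i=1$, such that*

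$$\sum_{i\le j}\pi_i\big[(p-j)(q_i-1)+Q_j\big]\ge Q_j-j,\qquad j=1,\dots,\nu. \tag{18}$$

*Proof.* The function $\psi(Q)=Q/(2p+Q)$ is increasing and concave, and $\psi(p-1)\le\gamma\le\psi(p)=1/3$. Start from the non-negative weights whose partial sums are $\Pi_j=\psi(Q_j)$ for $j<\nu$ and $\Pi_\nu=\gamma$. We show that, with $R=Q_j-j$,

$$(p-j)\sum_{i\le j}(q_i-2)_+\pi_i+(p+R)\Pi_j-R\ge0. \tag{19}$$

This suffices. Let $i_0$ be the first index with $q_{i_0}\ge2$, and move to it the weights of all indices with $q_i=1$. For $j\ge i_0$, the left side of (19) does not decrease, and (19) becomes (18). For $j<i_0$, both sides of (18) vanish.

Write $Q=Q_j$ and $s=Q-2j$. Then $s\le\sum_{i\le j}(q_i-2)_+$.

First suppose that $\Pi_j=\psi(Q)$. Then $(p+R)\Pi_j-R=-ps/(2p+Q)$, which settles the case $s\le0$. If $s>0$, then $p-j\ge p-Q/2$. By concavity, $\pi_i\ge3\psi'(Q)=6p/(2p+Q)^2$ whenever $i\le j$ and $q_i\ge3$. The first term of (19) is therefore at least

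$$\frac{3ps(2p-Q)}{(2p+Q)^2}\ge\frac{ps}{2p+Q},$$

because $Q\le p$.

The remaining case is $p$ odd and $j=\nu$. Here $s$ is odd and $R=p-j=(p+s)/2$. If $s\le-1$, then $R/(p+R)\le\psi(p-1)\le\gamma$, and (19) follows. If $s\ge1$, put $\tau=1/3-\gamma$. Every index with $q_i\ge3$ has $\pi_i\ge\gamma-\psi(p-3)=2p\tau$. So the left side of (19) is at least

$$s\Big[\tau\Big(p(p+s)-\frac{3p}{2s}-\frac12\Big)-\frac13\Big].$$

The bracket increases with $s$, and by (6) it vanishes at $s=1$. □

## APPENDIX B

We prove Theorem 2 and Corollary 3, in the notation of Section 3.

**1)** In designs I and II, the interpolation remainder formula bounds the bias of $\tilde f$ by $L/p!$ times the product of the $p$ near sites. Its standard deviation is at most $Cn^{-1/2}$ times the largest absolute Lagrange coefficient at $0$.

In design I, the bias is $O(h^{2k})$, the coefficients are $O(h^{-k})$, and $n^{-1/2}=h^{3k}$. The risk is thus $O(h^{4k})$. Since $a\asymp h^k$ and $h^{2k}=n^{-1/3}$, this is (8).

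In design II, the bias is $O(h^{2k-2}H^3)$. The coefficients are $O(Hh^{-k-2})$ at the pairs. At the triple they are

$$O\big((h/H)^{2k-2}H^{-2k-2}\big)=O(h^{2k-2}H^{-4k}).$$

As $n^{-1/2}=H^{4k+3}=h^{3k}H^2$, the standard deviation is also $O(h^{2k-2}H^3)$. Now $a\asymp h^{k-1}H$ and $h^{k-1}H^2=n^{-\gamma/2}$, which gives (8).

In design III, the bias is, up to sign, the difference of order $p-1$ and step $h$ of the function $t\mapsto f(t,0)-f(t,a)$. By (2), its absolute value is at most $Lah^{p-1}\le Ln^{-1/2}$. The variance is $O(1/n)$, and $a^2n^{-\gamma}=\eta^2/n$. This again gives (8).

We also record that $a\ge\eta h^p$ and $\sqrt n\,h^p=n^{\gamma/2}$ in all three designs.

**2)** In this step and the next, $K$ denotes constants that depend only on $p$ and $d$, and not on $\eta$. For large $n$,

$$|P(x_i)|\le K\eta|x_i|^p\ \text{ at near sites},\qquad\sum_{\text{near}}P(x_i)^2\le K\eta^2na^2. \tag{20}$$

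In designs I and II, the first bound follows by multiplying the distances to the roots $z_j$. The second then follows because $|x_i|^p\le Ka$ at near sites; in design II this uses $h\ge H^2$. In design III, $P$ vanishes at the sites $(jh,a)$. At the other near points, of which there are at most $\eta^2n$, it equals $a=\eta h^p$.

Next, there is $w^0\in W$ with

$$B(w^0)\le Ka,\qquad\|w^0\|\le Kn^{-1/2}. \tag{21}$$

To construct it, approximate $G(0)$ for $G\in\mathcal P$ by interpolation at $z_1,\dots,z_k$ in designs I and II, and by $G(0,a)$ in design III. The coefficients are bounded by $K$, and the sites used satisfy $|x|^p\le Ka$. The error is a linear functional of $G$. By the remainder formula or the mean value theorem, it is bounded by $Ka\max_Z|G|$. It is therefore a combination of the values of $G$ on $Z$ with total absolute weight at most $Ka$. Add this correction, and spread the weight of each site evenly over its observations. Each site used has at least $n/K$ observations, so (21) follows.

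**3)** Let $w=w^*(\ell)$ for any $\ell\ge0$. Since $U_n(w,\ell)\le U_n(w^0,\ell)$,

$$B(w)\le Ka\qquad\text{or}\qquad\|w\|\le Kn^{-1/2}. \tag{22}$$

In either case (20) gives $|\sum_{\text{near}}w_iP(x_i)|\le K\eta a$. Fix $\eta$ so that this is at most $a/2$. By (3),

$$\sum_{\text{remote}}w_iP(x_i)\ge a/2.$$

Take $f=c_0P(1-\chi)$, with a constant $c_0>0$ small enough that $f\in\mathcal F(L)$. This function vanishes at the origin and at the near sites, and it equals $c_0P$ on $Z$. Hence $E_f\hat f^{\,\ell}-f(0)\ge c_0a/2$ for every $\ell$.

**4)** By uniqueness, $w^*(\ell)$ is constant over the observations at each site. At most one site has $|x|<h$, and $\sum w_i=1$. Therefore $\sum|w_i|\le1+2B(w)h^{-p}$. Also $\sum|w_i|\le\sqrt n\|w\|$. In either case of (22) we get $\sum|w_i|\le Cah^{-p}$.

Let $\bar e(x)$ be the average noise at site $x$. Then

$$E\sup_{\ell\ge0}\Big|\sum_iw_i^*(\ell)e_i\Big|\le Cah^{-p}\,E\max_x|\bar e(x)|\le Can^{-\gamma/2}.$$

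With probability tending to one, $\hat f^{\,\ell}-f(0)\ge c_0a/4$ holds simultaneously for all $\ell$. This proves (9) and Theorem 2. □

**5)** For Corollary 3, let $S(N)$ be the set of near sites constructed for sample size $N$. Define $m_j,N_j,n_j$ recursively, starting with $m_1=1/4$. Let $\rho_j>0$ be the smaller of $1$ and the distance from the origin to $\bigcup_{i<j}S(N_i)$, with $\rho_1=1$. Choose $N_j\ge2^j$ so large that steps 1 and 2 apply and that $n_j=\lceil N_j/m_j\rceil$ satisfies

$$j\,\varepsilon_{n_j}\le\rho_j^{2p}m_j^\gamma.$$

Then set $m_{j+1}=2^{-j}/n_j\le m_j/4$. Put mass $m_j$ uniformly on $S(N_j)$ for each $j$, and put the remaining mass uniformly on $Z$.

Almost surely every site of $Z$ is eventually sampled, which gives (5). Among the first $n_j$ points, the probability of a draw from a component later than the $j$th is at most $2^{1-j}$. By Chebyshev's inequality, each site of $S(N_j)$ occurs at least $cN_j$ times, except with probability $C/N_j$. By the Borel–Cantelli lemma, almost surely neither exceptional event occurs for large $j$.

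For such $j$, take $P$ and $a$ for sample size $N_j$. Step 1 gives $\mathcal R_{n_j}^*(L)\le Ca^2N_j^{-\gamma}$. By (20) and the definition of $\rho_j$, we have $\rho_j^p|P(x_i)|\le C|x_i|^p$ for all $i\le n_j$. So (3) yields $B(w)\ge c\rho_j^pa$ on $W$. Consequently

$$\frac{U_{n_j}^*(L)}{\mathcal R_{n_j}^*(L)}\ge c\rho_j^{2p}N_j^\gamma\ge c\,j\,\varepsilon_{n_j}n_j^\gamma,$$

which proves the corollary. □

## APPENDIX C

We prove Theorem 4. Here $|x_i|\le1$.

**1)** Take $P(x)=a-\beta x$ from step 1 of Appendix A. By reflection we may assume $\beta\ge0$. By (11), $|P(x_i)|\le2$. If $\beta\le4$, then $a\le6$. The coefficients of $P$ are then bounded, and Appendix A gives $U_n^*(L)\le Cn^{1/3}\mathcal R_n^*(L)$. Both upper bounds follow in this case.

Assume now that $\beta>4$, and put $t=a/\beta\le3/2$. Then

$$x_i^2\le t^2+\tfrac52|x_i-t|\le t^2+\tfrac58|P(x_i)|.$$

Together with (11), this gives $|P(x_i)|\le3(t^2+\zeta_i)$, and so

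$$\|P\|_n\le3(\sqrt n\,t^2+1). \tag{23}$$

For $|x|\le t/2$ we have $P(x)-x^2\ge t^2$. Hence (12) applies to each of the functions $P/(1+\sqrt n\,t^2)$, $t^2\chi(2x/t)$ and the constant $n^{-1/2}$. It yields

$$U_n^*(L)\le C(1+nt^4)\,\mathcal R_n^*(L),\qquad\mathcal R_n^*(L)\ge c\,(t^4+n^{-1}). \tag{24}$$

**2)** By (24), $U_n^*(L)\le Cn\,\mathcal R_n^*(L)^2$. Under (10), $W$ contains a non-negative vector, so $U_n^*(L)\le L^2/4+\sigma^2$, as noted in (Juditsky *et al.*, 2004). Hence

$$U_n^*(L)/\mathcal R_n^*(L)\le C\sqrt{nU_n^*(L)}\le C\sqrt n.$$

For sharpness, let $h=n^{-1/8}$. Place one point at $-h$ and share the others equally between $h$ and $h+h^3$. Applying (3) to $1-x/h$ gives $1\le2\|w\|+B(w)$ on $W$, so $U_n^*(L)\ge c$. Linear extrapolation from the two positive sites has bias $O(h^2)$ and variance $O(h^{-4}/n)$. Thus $\mathcal R_n^*(L)\le Cn^{-1/2}$, which proves (a).

**3)** If $t\le n^{-1/6}$, then (24) proves (b) with $\ell=L$. Otherwise take $\ell=0$. The least squares estimator is minimax over the affine functions, which belong to $\mathcal F(L)$. Its variance is therefore at most $\mathcal R_n^*(L)$.

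To bound its bias, subtract from $f$ its tangent at $0$, so that $|f(x)|\le Lx^2/2$ and $|f'|\le L$. The least squares slope of the points $(x_i,f(x_i))$ is a convex combination of chord slopes, so its absolute value is at most $L$. By (23), the absolute bias is at most

$$\frac{2L}{n}\sum_i|x_i|\le2L\Big(t+\frac{\|P\|_n}{4\sqrt n}\Big)\le Ct.$$

Finally, $t^2\le n^{1/3}t^4\le Cn^{1/3}\mathcal R_n^*(L)$ by (24). This proves (b). □
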